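\documentclass{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\bul}{\head{$\bullet$}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ta}{\tau_{\mathsf a}}
\newcommand{\ts}{\tau_{\mathsf s}}
\newcommand{\MDD}{\mathsf{MDD}}
\newcommand{\MDE}{\mathsf{MDE}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic Optimality of Q-Learning for Quickest Change Detection\\ with an Arbitrary Surrogate Information State}
\author{Claude}
\date{Autonomous unpublished manuscript}

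\begin{document}
\maketitle

\begin{abstract}
A change detector can be trained by running Q-learning on a statistic of the observations, such as CUSUM. This \emph{surrogate information state} (SIS) is usually neither Markovian nor sufficient, and the quality of the resulting detector has been known only from experiments. We develop performance theory for the Bayesian criterion in which each step of early stopping costs $\kappa$ times as much as a step of delay. There are three main results.

\bul Let $J^*(\kappa)$ be the least cost among all feedback policies on a binned SIS. For any joint law of the SIS and a change time with an exponential moment, $\eps$-greedy Q-learning has mean cost at most $J^*(32\kappa\log^6\kappa)+O(1)$. It is therefore asymptotically optimal whenever $J^*(\kappa)\sim c\log\kappa$. With $d$ bins it needs $\kappa d$ episodes up to logarithmic factors, and no algorithm can do with substantially fewer.

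\bul For a vector of mismatched CUSUM statistics, the constant $c$ and an asymptotically optimal stopping region are obtained from a shortest path problem. Outside of a degenerate case, the vector strictly outperforms each of its components.

\bul Exploration must be slow. If training stops with probability $1/2$ at each step, the learned policy can cost $\kappa^{0.44}$ in a Gaussian model for which a threshold rule costs $O(\log\kappa)$.
\end{abstract}

\section{Introduction}

Suppose that an algorithm for \emph{quickest change detection} (QCD) is trained by reinforcement learning, and that the learner sees the data only through a statistic chosen by the designer. How good is the detector that results? Cooper and Meyn \cite{CM25} studied this architecture and observed in simulation that Q-learning nearly matches the best rule available to it. Their theory concerns convergence of the parameters and leaves the cost of the learned policy open. Here we bound this cost for an arbitrary statistic.

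The model consists of observations $\{Y_k:k\ge0\}$ and a change time $\ta\in\mathbb Z_+$ with finite mean. A stopping time $\ts$ is evaluated by its mean detection delay and mean detection eagerness:
\begin{equation}
\MDD=\E[(\ts-\ta)_+],\qquad \MDE=\E[(\ta-\ts)_+],\qquad J=\MDD+\kappa\,\MDE ,
\end{equation}
with $\kappa\ge1$. A SIS is any process $\{\X_k\}$ adapted to the observations, with values in a space $\St$. The leading example is the CUSUM statistic
\begin{equation}\label{e:cusum}
\X_{k+1}=\max\{0,\X_k+F(Y_{k+1})\},\qquad \X_0=0,
\end{equation}
where $F$ may be vector valued and need not be a log likelihood ratio. No independence or Markov property is assumed in the general theory. In particular it covers the partially observed Markov (QCD-POMDP) models of \cite{CM25}.

A \emph{feedback policy} is a measurable map $\phi\colon\St\to[0,1]$. It stops at time $k$ with probability $\phi(\X_k)$. Our benchmark is
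\begin{equation}
J^*(\kappa)=\inf_\phi\,\{\MDD(\phi)+\kappa\,\MDE(\phi)\},
\end{equation}
so the learner competes with stopping regions of every shape, and with randomized rules.

\head{Contributions}

\bul Theorem~\ref{t:main} is a finite-time bound for tabular Q-learning, valid for every joint law of $(\X,\ta)$. It implies that the learned policy costs at most $J^*(32\kappa\log^6\kappa)+O(1)$. In the usual situation $J^*(\kappa)=c\log\kappa+O(\log\log\kappa)$, the excess cost is $O(\log\log\kappa)$. Proposition~\ref{t:lower} shows that the run length is optimal up to logarithms. Theorem~\ref{t:linear} gives a similar guarantee for the undiscounted projected Bellman equation with a separable linear basis.

\bul Theorem~\ref{t:bank} identifies the limit of $J^*(\kappa)/\log\kappa$ for vector CUSUM features, and shows that Q-learning attains it. It determines when several statistics beat the best one among them, an effect seen numerically in \cite[Section~4.3]{CM25}.

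\bul Proposition~\ref{t:bad} shows that the exploration rate used in the experiments of \cite{CM25} can lead to a cost that is polynomial in $\kappa$ when $F$ is mismatched.

\head{Literature}
Q-learning is due to Watkins \cite{WD}, and its convergence for fully observed optimal stopping with a linear basis is due to Tsitsiklis and Van Roy \cite{TVR}. The application to QCD began in \cite{CM24} and was developed in \cite{CM25}, from which we take the criterion, the separable basis and the use of regeneration.

Under partial observations the limit of Q-learning depends on the training policy and need not be a good memoryless policy \cite{SJJ}. The guarantees known to us require the learner's state to retain the information needed for dynamic programming, at least approximately. This is expressed through filter stability \cite{KY,Kara}, approximate information states \cite{SSSM}, small distortion of the value function \cite{DVZ}, or the rewire-robustness condition of \cite{EVM}. No condition of this kind is imposed here. We use the structure of the QCD cost instead.

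Asymptotic optimality of likelihood ratio procedures is classical \cite{Lai,TV}, and banks of such statistics are treated in \cite{FS}. The sharpest results for a \emph{single} mismatched CUSUM with a threshold rule are in \cite{CM26}, which also optimizes $F$ over a linear class. A related construction in hypothesis testing is the mismatched divergence of \cite{UHMSV}. Our large deviation estimates use standard tools for multidimensional and reflected random walks \cite{Col,GOW}. The new point in Theorem~\ref{t:bank} is optimality over all measurable feedback policies.

\head{Organization}
Section~\ref{s:general} contains the theory for a general SIS, and Section~\ref{s:cusum} specializes to CUSUM features. Open questions are collected in Section~\ref{s:conc}. The longer proofs are in the Appendix.

\section{Q-learning with an arbitrary SIS}\label{s:general}

\subsection{Finite-time performance}

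In this subsection $\St$ is countable. A continuous SIS is first replaced by the index of its bin. The algorithm is specified by four choices.

\head{1. Regeneration} Fix an integer deadline $T\ge2$. Training uses $N$ independent simulated copies of $(\ta,\X_0,\dots,\X_{T-1})$, one for each episode. An episode ends at the first $k$ for which the input is $U_k=1$, or after step $T-1$. For $D\subset\St$ write
\[
\tau_D=T\wedge\min\{k:\X_k\in D\},
\]
and let $\MDD(D)$ and $\MDE(D)$ denote the performance of $\tau_D$ on a fresh path. Denote
\[
e_k=(\ta\wedge T-k)_+,\qquad r_T=\E[(\ta-T)_+].
\]

\head{2. Update} Start from $Q\equiv0$ and put $\uQ(s)=\min_uQ(s,u)$. On the $j$th visit to the pair $(\X_k,U_k)$, counted over all episodes, set
\begin{equation}\label{e:Q}
\begin{gathered}
Q(\X_k,U_k)\leftarrow Q(\X_k,U_k)+\tfrac1j\,[\,y_k-Q(\X_k,U_k)\,],\\
y_k=\begin{cases}\kappa e_k,&U_k=1,\\ K\wedge\bigl[\one\{k\ge\ta\}+\gamma\one\{k+1<T\}\,\uQ(\X_{k+1})\bigr],&U_k=0.\end{cases}
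\end{gathered}
\end{equation}
Here $\gamma\in[0,1]$ and $K\ge1$. If $\gamma<1$ and $K=1/(1-\gamma)$, the cap is never active and \eqref{e:Q} is Watkins' algorithm. If $\gamma=1$, the cap is a truncation of the kind used in \cite{JABJ}. Performance is always measured without discounting.

\head{3. Exploration} Let $D_n=\{s:Q(s,1)\le Q(s,0)\}$ be the greedy stopping set at the start of episode $n$. During this episode, $U_k=1$ with probability $q$ if $\X_k\in D_n$, and with probability $p$ otherwise. The choice $q=1-p$ is $\eps$-greedy exploration, and $q=p$ is i.i.d.\ exploration.

\head{4. Output} The algorithm returns $\widehat D=D_n$ for an index $n$ drawn uniformly from $\{1,\dots,N\}$.

\smallskip
Let $d_N$ be the mean number of distinct values of the SIS in the $N$ simulated paths. Then $d_N\le|\St|$, and $d_N/N\to0$ as $N\to\infty$ by dominated convergence, even if $\St$ is infinite.

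\begin{theorem}[Performance for an arbitrary SIS]\label{t:main}
Let $p=1/(2T)$ and $0<q\le1$. For every joint law of $(\X,\ta)$ and every $N$,
\begin{align}
\E[\MDE(\widehat D)]&\le\frac2q\Bigl(\frac K\kappa+\frac{Td_N}N\Bigr)+r_T,\label{e:mainE}\\
\E[\MDD(\widehat D)]&\le J^*(4T^3\kappa)+\frac{8T^3d_N}N .\label{e:mainD}
\end{align}
\end{theorem}

\begin{corollary}[Asymptotic optimality]\label{t:opt}
Suppose that $\ta$ has an exponential moment. Fix $K$, and take $T=\lceil\log^2\kappa\rceil$, $p=1/(2T)$, $q=1-p$ and $N\ge\kappa Td_N$. As $\kappa\to\infty$, the mean cost $\widehat J(\kappa)$ of the learned policy satisfies
\begin{equation}\label{e:oracle}
\widehat J(\kappa)\le J^*(32\kappa\log^6\kappa)+O(1),
\end{equation}
where the $O(1)$ term depends only on $K$ and the law of $\ta$. Consequently:

{\rm(a)} If $J^*(\kappa)\sim c\log\kappa$ with $c>0$, then $\widehat J(\kappa)\le[1+o(1)]J^*(\kappa)$.

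{\rm(b)} If $J^*(\kappa)=c\log\kappa+O(\log\log\kappa)$, then $\widehat J(\kappa)\le J^*(\kappa)+O(\log\log\kappa)$.

{\rm(c)} If only $J^*(\kappa)=O(\log\kappa)$, the conclusion of {\rm(b)} holds on average:
\[
\frac1R\int_R^{2R}\bigl(\widehat J(e^t)-J^*(e^t)\bigr)_+\,dt=O(\log R).
\]
\end{corollary}

With $d$ bins one can take $N=\lceil\kappa Td\rceil$, so the tuning requires no knowledge of the model. Parts (a)--(c) also hold for i.i.d.\ exploration, provided training uses the penalty $\kappa T$ and $N\ge\kappa T^2d_N$.

The proof does not show, or need, convergence of $Q$. Its first step is to compare policies through the pre-change occupation measure
\[
\mu_0(A)=\E\sum_{k<\ta}\one\{\X_k\in A\}.
\]

\begin{lemma}\label{t:compare}
For any measurable space $\St$, feedback policy $\phi$ and measurable $D\subset\St$,
\[
\mu_0(\phi)\le\MDE(\phi),\qquad \MDE(D)=\E[e_{\tau_D}]+r_T,\qquad
\MDD(D)\le\MDD(\phi)+T\,\E\sum_{k<\tau_D}\phi(\X_k).
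\]
\end{lemma}

\head{Proof} Draw the decisions of $\phi$ at all times, including those after its stopping time $\ts$. The number of decisions to stop before $\ta$ has mean $\mu_0(\phi)$ and is at most $(\ta-\ts)_+$. This gives the first claim. The second holds because $\tau_D\le T$. For the third, use
$(\tau_D-\ta)_+\le(\ts-\ta)_++T\one\{\ts<\tau_D\}$ and a union bound. \qed

\head{Proof of Theorem~\ref{t:main}}
At any point of the run, let $n_u(s)$ be the number of updates of $Q(s,u)$ so far. Let $A(s)$ be the sum of $e_k$ over the stops at $s$, and let $B(s)$ be the number of pre-change visits to $s$ with $U_k=0$. A bar denotes the value at the end of training. Each updated entry of $Q$ is the average of its targets. Since $Q\ge0$, a target with $U_k=0$ lies between $\one\{k\ge\ta\}$ and $K$. Hence, at all times,
\begin{equation}\label{e:inv}
n_1(s)Q(s,1)=\kappa A(s),\qquad n_0(s)Q(s,0)\ge n_0(s)-B(s),\qquad Q(s,0)\le K.
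\end{equation}
Let $I_s$ indicate that $s$ occurs in one of the $N$ simulated paths, so that $\sum_s\E[I_s]=d_N$. Note that $D_n$ is independent of the $n$th path, and that $(1-p)^T\ge1/2$.

\head{1. Eagerness.} Let $C(s)$ be the total cost of the stops at $s$ made in episodes with $s\in D_n$. At the start of the last such episode $Q(s,1)\le Q(s,0)\le K$, so $\kappa A(s)\le Kn_1(s)$. That episode adds at most $\kappa T$. Thus $C(s)\le K\bar n_1(s)+\kappa TI_s$. There is at most one stop per episode, and therefore
\[
\E\sum_sC(s)\le KN+\kappa Td_N .
\]
Conditioned on $D_n$ and the $n$th path, if $\tau_{D_n}<T$ then episode $n$ stops at time $\tau_{D_n}$ with probability at least $q/2$. If $\tau_{D_n}=T$ then $e_{\tau_{D_n}}=0$. The left side is thus at least $\frac12q\kappa\sum_n\E[e_{\tau_{D_n}}]$. Lemma~\ref{t:compare} gives \eqref{e:mainE}.

\head{2. Visits outside the greedy set.} Let $W_u(s)$ count the visits to $(s,u)$ in episodes with $s\notin D_n$, and let $W=W_0+W_1$. At the start of the last such episode, if there is one, $Q(s,1)>Q(s,0)$. If both counts are positive at that time, \eqref{e:inv} gives $1<\kappa A/n_1+B/n_0$. So in all cases $\min(n_0,n_1)\le\kappa A+B$ at that time. The episode adds at most $T$ visits, whence
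\begin{equation}\label{e:W}
W_1(s)\le\kappa\bar A(s)+\bar B(s)+TI_s+\bigl(W_1(s)-W_0(s)\bigr)_+ .
\end{equation}

We may generate the inputs at these visits from an i.i.d.\ Bernoulli$(p)$ sequence reserved for $s$ and independent of all paths. The last term of \eqref{e:W} is then at most $I_sM_s$, where $M_s$ is the supremum of a $\pm1$ random walk that steps up with probability $p\le1/4$. This variable is independent of $I_s$, and has mean $p/(1-2p)\le1$.

Each pre-change visit to $s$ adds at most $\kappa T$ to $\kappa A+B$, and other visits add nothing. Since $\E[W_1(s)]=p\,\E[W(s)]$, we obtain
\begin{equation}\label{e:EW}
p\,\E[W(s)]\le\kappa TN\mu_0(s)+(T+1)\E[I_s].
\end{equation}

\head{3. Delay.} Episode $n$ reaches each time $k<\tau_{D_n}$ with conditional probability at least $1/2$, and the visit is then counted in $W$. For any $\phi$, \eqref{e:EW} yields
\[
\sum_{n=1}^N\E\sum_{k<\tau_{D_n}}\phi(\X_k)\le2\sum_s\phi(s)\E[W(s)]\le4T\bigl[\kappa TN\mu_0(\phi)+2Td_N\bigr].
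\]
By Lemma~\ref{t:compare}, $\E[\MDD(\widehat D)]\le\MDD(\phi)+4T^3\kappa\,\MDE(\phi)+8T^3d_N/N$. Taking the infimum over $\phi$ gives \eqref{e:mainD}. \qed

\head{Proof of Corollary~\ref{t:opt}}
We have $\kappa r_T\to0$, $T^3d_N/N\le T^2/\kappa\to0$, and $4T^3\le32\log^6\kappa$ for large $\kappa$. This gives \eqref{e:oracle}, and then (a) and (b). For (c), the function $G(t)=J^*(e^t)$ is non-negative and non-decreasing. With $\Delta=\log(32(2R)^6)$,
\[
\int_R^{2R}[G(t+\Delta)-G(t)]\,dt\le\Delta\,G(2R+\Delta)=O(R\log R).
\]
\qed

The proof explains why the failure of the Markov property is harmless. The continuation value may be badly biased, but in a state seen mostly after the change it lies between approximately $1$ and $K$. An error within this range acts like a rescaling of $\kappa$, and the optimal cost typically grows only as $\log\kappa$. In particular, the theorem holds even for $\gamma=0$.

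The next result shows that the run length cannot be substantially reduced, even by an algorithm whose output may use the entire history. The proof is in Section~\ref{s:lower}.

\begin{proposition}[Necessary run length]\label{t:lower}
Let $N\ge d\ge1$, and suppose that $h=\lfloor\frac12\log_2(\kappa d/(8N))\rfloor\ge1$. Consider any algorithm that maps $N$ independent copies of $(\ta,\X)$ to a stopping rule adapted to $\X$. There is a model with $|\St|=d+2$ and $\Prob\{\ta>k\}=2^{-k}$ in which the mean cost of its output is at least $\sup_{\kappa'}J^*(\kappa')+h/8$.
\end{proposition}

Thus a bound of the form \eqref{e:oracle}, uniform over models, requires $N$ of order $\kappa d$. With $N\le\kappa^{1-\eps}d$, the worst-case excess cost is at least of order $\log\kappa$.

\subsection{Linear function approximation}

We now allow a general state space and remove the cap, so that $\gamma=1$ gives the undiscounted criterion of fit. Exploration is i.i.d. With $w_k=(1-p)^k$, the occupation measure of an episode is
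\[
\mu(A)=\sum_{k<T}w_k\Prob\{\X_k\in A\}.
\]
A separable basis, in the sense of \cite{CM25}, amounts to requiring $Q(\cdot,u)\in\mathcal H_u$ for two closed subspaces $\mathcal H_0,\mathcal H_1$ of $L_2(\mu)$. The projected Bellman equation is
\begin{equation}\label{e:pbe}
\begin{aligned}
\sum_{k<T}w_k\E\bigl[f(\X_k)\{\kappa e_k-Q(\X_k,1)\}\bigr]&=0,&& f\in\mathcal H_1,\\
\sum_{k<T}w_k\E\bigl[f(\X_k)\{\one\{k\ge\ta\}+\gamma\one\{k+1<T\}\uQ(\X_{k+1})-Q(\X_k,0)\}\bigr]&=0,&& f\in\mathcal H_0.
\end{aligned}
\end{equation}

\begin{theorem}[Performance with a linear basis]\label{t:linear}
Let $\gamma\in[0,1]$ and $0<p\le(T+1)^{-2}$. Then \eqref{e:pbe} has a unique solution $Q$. Let $Q^\circ$ be the solution when $\mathcal H_0=\mathcal H_1=L_2(\mu)$, and put $\epsilon=\sum_u\operatorname{dist}(Q^\circ(\cdot,u),\mathcal H_u)$. The set $D=\{s:Q(s,1)\le Q(s,0)\}$ satisfies
\[
\MDE(D)\le5T^3(1+5\epsilon)/\kappa+r_T,\qquad \MDD(D)\le J^*(4T^2\kappa)+25T^4\epsilon .
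\]
\end{theorem}

The proof is in Section~\ref{s:linear}. Suppose that $\ta$ and $T$ are as in Corollary~\ref{t:opt}, that training uses the penalty $\kappa T^3$, and that the basis is rich enough to give $\epsilon\le T^{-4}$. The cost at penalty $\kappa$ is then at most $J^*(4T^5\kappa)+O(1)$, and (a)--(c) of the corollary follow as before. The quantity $\epsilon$ measures only the quality of the basis. There is no term for the information lost in the SIS.

\section{Bayesian QCD with CUSUM features}\label{s:cusum}

In this section the observations are independent given $\ta$, with $Y_k\sim\pi^0$ for $k<\ta$ and $Y_k\sim\pi^1$ for $k\ge\ta$. The SIS is \eqref{e:cusum} with $F=(F_1,\dots,F_\ell)$, the maximum being taken in each coordinate. Write $\Lambda_i(\theta)=\log\pi^i(e^{\theta\cdot F})$ for $\theta\in\R^\ell$. A law on $\R^\ell$ is \emph{spread out} if one of its convolution powers is not singular with respect to Lebesgue measure.

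\head{(A1)} Each entry of $m=\pi^1(F)$ is positive, and $\Lambda_1$ is finite near the origin.

\head{(A2)} $k^{-1}\log\Prob\{\ta>k\}\to-\varrho$ for some $\varrho\in(0,\infty)$.

\head{(A3)} The set $\Theta=\{\theta:\Lambda_0(\theta)\le\varrho\}$ is compact, and $\Lambda_0$ is finite on a neighborhood of $\Theta$.

\head{(A4)} $\pi^1\ll\pi^0$, and the law of $F$ under $\pi^1$ is spread out.

\smallskip
The first three are vector analogs of the assumptions in \cite{CM25}. The last implies that $F$ is also spread out under $\pi^0$. It allows $F$ to take values on a curve, as it does when the observations are scalar.

\subsection{Multidimensional features}

Let $\sigma(v)=\max_{\theta\in\Theta}\theta\cdot v$. For $x\in\R_+^\ell$ define
\begin{equation}\label{e:V}
V(x)=\min\Bigl\{\sum_{j=1}^\ell\sigma(y_j-y_{j-1}):\ y_0=0,\ y_j\in\R^\ell,\ \max_{0\le j\le\ell}y_j=x\Bigr\},
\end{equation}
with the maximum again taken in each coordinate. This is the $\sigma$-length of the shortest path from the origin that stays in the orthant $\{y\le x\}$ and touches each of its faces. Let $\mathbf e_i$ be the $i$th unit vector, and let $\upsilon_i>0$ solve $\Lambda_0(\upsilon_i\mathbf e_i)=\varrho$.

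\begin{theorem}[Optimal cost for vector CUSUM]\label{t:bank}
Suppose that (A1)--(A4) hold.

{\rm(a)} $J^*(\kappa)\sim\log(\kappa)/V(m)$. For each $\eps>0$, the rule that stops when $V(\X_k)\ge(1+\eps)\log\kappa$ has cost at most $[1+\eps+o(1)]J^*(\kappa)$.

{\rm(b)} Apply the algorithm of Corollary~\ref{t:opt} with unit cubes as bins and $N=\lceil\kappa(\log\kappa)^{3\ell+3}\rceil$. Then $\widehat J(\kappa)\le[1+o(1)]\log(\kappa)/V(m)$.

{\rm(c)} $\max_i\upsilon_im_i\le V(m)\le\varrho+\mathrm{KL}(\pi^1\|\pi^0)$. The first inequality is strict unless $m$ is a positive multiple of $\nabla\Lambda_0(\upsilon_i\mathbf e_i)$ for some $i$.
\end{theorem}

The proof is in Section~\ref{s:bank}. The function $V$ does not depend on $\pi^1$. One family of stopping regions is therefore asymptotically optimal among feedback policies for every post-change law satisfying the assumptions.

The best threshold rule for the $i$th statistic has cost asymptotic to $\log(\kappa)/(\upsilon_im_i)$ \cite[Prop.~3.1]{CM25}. By (b) and (c), Q-learning beats all of these rules by a constant factor, apart from the exceptional case in (c). In that case, the most likely route to a false alarm of one statistic points in the direction of the post-change drift. An example is $F_1=\log(d\pi^1/d\pi^0)+\varrho$, for which the two bounds in (c) coincide.

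\subsection{The role of exploration}

Take $\ell=1$, and let the training input be i.i.d.\ with a fixed stopping probability $p=q\in(0,1)$. Put $\lambda=-\log(1-p)$. Suppose that (A3) also holds with $(\Lambda_0,\varrho)$ replaced by $(\Lambda_0,\varrho+\lambda)$ and by $(\Lambda_1,\lambda)$. Define positive numbers $\upsilon,u_0,u_1$ by
\[
\Lambda_0(\upsilon)=\varrho,\qquad\Lambda_0(u_0)=\varrho+\lambda,\qquad\Lambda_1(u_1)=\lambda .
\]

\begin{proposition}[Failure under fast exploration]\label{t:bad}
Suppose in addition that (A1)--(A4) hold, that $\Prob\{\ta\le1\}>0$, and that $u_0-u_1>\upsilon$. Run \eqref{e:Q} with unit bins, $T=\lceil\log^2\kappa\rceil$, any $\gamma\in[0,1]$ and any $K\in[1,\infty]$. Then, almost surely,
\[
\liminf_{n\to\infty}\kappa\,\MDE(D_n)\ge\kappa^{1-\upsilon/(u_0-u_1)-o(1)},
\]
where the deterministic term $o(1)$ vanishes as $\kappa\to\infty$. The same holds for any training penalty $\kappa^{1+o(1)}$.
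\end{proposition}

The proof is in Section~\ref{s:bank}. In the training data, the odds that no change has occurred given $\X_k\approx x$ decay as $e^{-(u_0-u_1)x}$. False alarms at level $x$ decay only as $e^{-\upsilon x}$. The learner therefore stops at too low a level.

For the matched choice $F=\log(d\pi^1/d\pi^0)+\varrho$ we have $\Lambda_1(u)=\Lambda_0(1+u)-\varrho$. Hence $u_0-u_1=1=\upsilon$ for every $p$, and this bias is absent.

\head{Example} Take $\pi^0=N(0,1)$, a geometric change time with $\varrho=0.02$, $F(y)=0.5y-0.105$ and $p=1/2$, as in Model~1a of \cite{CM25}. Let the true post-change law be $N(0.5,4)$ in place of $N(0.5,1)$. Then
\[
\Lambda_0(u)=-0.105u+u^2/8,\qquad\Lambda_1(u)=0.145u+u^2/2,
\]
so that $\upsilon=1$, $u_0\approx2.845$ and $u_1\approx1.041$. For large $\kappa$, the learned policy eventually costs at least $\kappa^{0.44}$. With slow exploration, Theorem~\ref{t:bank} gives the optimal cost $[1+o(1)]\log(\kappa)/0.145$.

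\section{Conclusions}\label{s:conc}

With slow exploration, Q-learning makes asymptotically optimal use of the statistic it is given. Three questions are left open.

\bul The factor $4T^3$ is too large to explain the accuracy reported in \cite{CM25} for $\kappa\le100$. For which SIS can the excess cost be reduced from $O(\log\log\kappa)$ to $O(1)$?

\bul Theorem~\ref{t:main} concerns a randomly chosen iterate. Does it hold for the last iterate under $\eps$-greedy exploration?

\bul The results of Section~\ref{s:general} allow dependent observations, but the constant $V(m)$ was computed only in the i.i.d.\ case. What is its analog for hidden Markov models?

\appendix
\section{Appendices}

\subsection{Necessary run length}\label{s:lower}

\head{Proof of Proposition~\ref{t:lower}}
We average over a hypercube of models, as in Assouad's method. Let $\St=\{0,*,1,\dots,d\}$ and $\delta=d/(8N)\le1/8$. A model is indexed by a set $B\subset\{1,\dots,d\}$, which we draw uniformly at random.

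To generate a path, draw independently $\ta$, a uniform label $\xi\in\{1,\dots,d\}$, and a Bernoulli$(\delta)$ variable $C$. Call the path \emph{marked} if $\ta=1$, or if $C=1$ and $\xi\in B$. On a marked path $\X_k=\xi$ for $1\le k\le h$. In all other cases $\X_k=0$ for $k<\ta$, and $\X_k=*$ for $k\ge\ta$.

The feedback policy that stops at $*$ and at labels outside $B$ never raises a false alarm. Its delay is at most $h$, and is zero unless the path is marked and $\xi\in B$. The average of $\sup_{\kappa'}J^*(\kappa')$ over $B$ is thus at most $\frac12(\frac12+\delta)h\le5h/16$.

Call the label $i$ \emph{hidden} if no training path has $\xi=i$ and $C=1$. This event has probability at least $1-N\delta/d=7/8$, and on it the data do not depend on whether $i\in B$. Condition on this event, on the data and the algorithm's randomization, and on $\xi=i$ for the test path. There are two cases.

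If the rule does not stop by time $h$ on the path $(0,i,\dots,i)$, then its delay is at least $h$ when $\ta=1$. Its cost is at least $h/2$.

Otherwise it raises a false alarm when $C=1$, $i\in B$ and $\ta>h$. Since $\kappa\delta\ge4^h$, its cost is at least $\kappa\delta2^{-h-1}\ge2^{h-1}\ge h/2$.

The average cost is therefore at least $7h/16$, and for some $B$ the gap is at least $h/8$. \qed

\subsection{Linear function approximation}\label{s:linear}

\head{Proof of Theorem~\ref{t:linear}}
Norms and inner products are those of $L_2(\mu)$. Put $L=(T+1)^2$ and $Q_u=Q(\cdot,u)$. Define functions $c_\bullet\ge0$ and $c_\circ\in[0,1]$, and a positive operator $P$, by
\begin{gather*}
\langle f,c_\bullet\rangle=\kappa\sum_{k<T}w_k\E[f(\X_k)e_k],\qquad
\langle f,c_\circ\rangle=\sum_{k<T}w_k\E[f(\X_k)\one\{k\ge\ta\}],\\
\langle f,Pg\rangle=\gamma\sum_{k<T-1}w_k\E[f(\X_k)g(\X_{k+1})].
\end{gather*}

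\head{1. Existence and uniqueness.} With $a_k(f)^2=w_k\E[f(\X_k)^2]$, the Cauchy--Schwarz inequality gives
\[
|\langle f,Pg\rangle|\le(1-p)^{-1/2}\sum_{k<T-1}a_k(f)a_{k+1}(g).
\]
Hence $\|P\|\le2$. The path graph on $T$ vertices has largest eigenvalue $2\cos(\pi/(T+1))\le2(1-2/L)$, and $(1-p)^{-1/2}\le1+1/L$. It follows that
\begin{equation}\label{e:mono}
|g|\le|f|\quad\Longrightarrow\quad|\langle f,Pg\rangle|\le(1-1/L)\|f\|^2 .
\end{equation}
Let $\Pi_u$ be the projection onto $\mathcal H_u$. Equation \eqref{e:pbe} says that $Q_1=\Pi_1c_\bullet$ and $\Pi_0\mathcal R(Q_0)=0$, where
\[
\mathcal R(f)=f-c_\circ-P\min(f,Q_1).
\]
The map $\mathcal R$ is Lipschitz, and by \eqref{e:mono} it satisfies $\langle f-g,\mathcal R(f)-\mathcal R(g)\rangle\ge\|f-g\|^2/L$. So $f\mapsto f-a\Pi_0\mathcal R(f)$ is a contraction on $\mathcal H_0$ for small $a>0$, and there is exactly one solution.

\head{2. Bounds on $Q^\circ$.} We have $Q_1^\circ=c_\bullet$ and $Q_0^\circ=c_\circ+P\min(Q_0^\circ,c_\bullet)$. The negative part $f$ of $Q_0^\circ$ satisfies $\|f\|^2=-\langle f,Q_0^\circ\rangle\le\langle f,Pf\rangle$, so $f=0$ by \eqref{e:mono}. Consequently $Q_0^\circ\ge c_\circ$. Taking the inner product of the equation with $Q_0^\circ$ and using \eqref{e:mono} gives $\|Q_0^\circ\|\le L\|c_\circ\|\le L\sqrt T$.

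\head{3. Approximation error.} Let $\epsilon_u=\|Q_u^\circ-\Pi_uQ_u^\circ\|$, $z=Q_0-Q_0^\circ$ and $R=\mathcal R(Q_0)$. Then $R=z-Pg-Pg'$ for functions with $|g|\le|z|$ and $\|g'\|\le\epsilon_1$. Since $R\perp\mathcal H_0$,
\[
\|z\|^2/L-2\epsilon_1\|z\|\le\langle z,R\rangle=\langle\Pi_0Q_0^\circ-Q_0^\circ,R\rangle\le\epsilon_0(3\|z\|+2\epsilon_1).
\]
As $\epsilon_0\le\|z\|$, this gives $\|z\|\le4L\epsilon$. Thus $\mathcal E=|Q_0-Q_0^\circ|+|Q_1-Q_1^\circ|$ satisfies $\mu(\mathcal E)\le5L\sqrt T\epsilon$.

\head{4. Performance.} On $D$ we have $c_\bullet\le Q_0^\circ+\mathcal E$. Since $w_k\ge1/2$ for $k<T$,
\[
\kappa\,\E[e_{\tau_D}]\le2\mu(c_\bullet\one_D)\le2LT+10L\sqrt T\epsilon .
\]
Outside $D$ we have $c_\bullet+\mathcal E\ge Q_0^\circ\ge c_\circ$, that is, $1\le c_\bullet+(1-c_\circ)+\mathcal E$. For any feedback policy $\phi$,
\[
\E\sum_{k<\tau_D}\phi(\X_k)\le2\mu(\phi\one_{D^c})\le2(\kappa T+1)\mu_0(\phi)+10L\sqrt T\epsilon .
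\]
Both claims now follow from Lemma~\ref{t:compare} and the bound $L\le9T^2/4$. \qed

\subsection{CUSUM features}\label{s:bank}

We write $|\cdot|$ for the maximum norm. The origin is interior to the compact set $\Theta$, so $c|v|\le\sigma(v)\le C|v|$ for some $c,C>0$. By the Lagrange multiplier rule, if $v\ne0$ and $\theta\in\Theta$ attains $\sigma(v)$, then
\begin{equation}\label{e:kkt}
\Lambda_0(\theta)=\varrho\quad\text{and}\quad v=s\nabla\Lambda_0(\theta)\ \text{ for some }s>0 .
\end{equation}

The minimum in \eqref{e:V} is attained by compactness. Allowing more vertices does not change it, because $\sigma$ is subadditive and one vertex per coordinate suffices to attain the maximum. The function $V$ is positively homogeneous, and $c|x|\le V(x)\le\sigma(x)$.

Moreover $V$ is Lipschitz. To pass from $x$ to $x'$, take an optimal path for $x$ and repeat its initial vertex. Truncate every vertex at $x'$, and for each $i$ set to $x_i'$ the $i$th coordinate of one non-initial vertex that attained $x_i$. The new path is feasible for $x'$, and no vertex has moved by more than $|x-x'|$.

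\begin{lemma}\label{t:ld}
Let $Z$ be a reflected random walk in $\R_+^\ell$ with $Z_0=0$, whose i.i.d.\ increments are spread out and have log moment generating function $\Lambda_0$. Suppose that (A3) holds, and that $k^{-1}\log w_k\to-\varrho$.

{\rm(a)} $\sum_kw_k\E[e^{aV(Z_k)}]<\infty$ for every $a<1$.

{\rm(b)} For $z\in(0,\infty)^\ell$ and $\eps>0$ there are $\delta,C'>0$ such that, for all large $t$,
\[
\sum_{k\le C't}w_k\Prob\{Z_k\in dx\}\ge e^{-t[V(z)+\eps]}\,dx\quad\text{on the cube }|x-tz|\le\delta t .
\]
\end{lemma}

\head{Proof} Let $S$ be the unreflected walk. By time reversal, $Z_k$ has the same law as the coordinatewise maximum $M_k=\max_{j\le k}S_j$.

(a) Given $\eps\in(0,1/2)$, choose a finite set $\Gamma\subset(1-\eps)\Theta$ with $\max_{\theta\in\Gamma}\theta\cdot v\ge(1-2\eps)\sigma(v)$ for all $v$. By convexity $\Lambda_0\le(1-\eps)\varrho$ on $\Gamma$, so that
$\E[e^{(1-2\eps)\sigma(S_n)}]\le|\Gamma|e^{(1-\eps)\varrho n}$.
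Ordering the times at which the coordinates are maximal, we find $0=k_0\le k_1\le\dots\le k_\ell\le k$ with $V(M_k)\le\sum_j\sigma(S_{k_j}-S_{k_{j-1}})$. Summing over all such sequences and using independence,
\[
\E[e^{(1-2\eps)V(Z_k)}]\le(k+1)^\ell|\Gamma|^\ell e^{(1-\eps)\varrho k}.
\]
This is summable against $w_k$.

(b) We first steer the walk close to $tz'$, for a fixed $z'\in(0,\infty)^\ell$. Let $v_j$ be the nonzero segments of an optimal path for $z'$, and let $(\theta_j,s_j)$ be as in \eqref{e:kkt}. Tilt the increments exponentially by $\theta_j$ during the $j$th of consecutive blocks of lengths $\lfloor ts_j\rfloor$. Let $k_t$ be the total length.

Under the tilted law, Kolmogorov's inequality shows that $S$ stays within $t^{2/3}$ of its mean up to time $k_t$ with probability tending to one. On this event $|M_{k_t}-tz'|=O(t^{2/3})$, and the density of the original law with respect to the tilted law is $\exp(-tV(z')+\varrho k_t+O(t^{2/3}))$. Hence, for each $\delta>0$,
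\begin{equation}\label{e:tilt}
\Prob\{|Z_{k_t}-tz'|\le\delta t\}\ge\exp(-tV(z')+\varrho k_t-o(t)).
\end{equation}

Next we convert this into a bound on the density. For large $R$, the increment law restricted to $\{|v|\le R\}$ is still spread out. Some convolution power of it dominates a nonzero, bounded, integrable density, and the convolution square of this density is continuous. So some power $n_0$ dominates $c_0>0$ times Lebesgue measure on a cube $b+[-r,r]^\ell$. The power $jn_0$ then has density at least $c_0^j(r/2)^{\ell(j-1)}$ on $jb+[-jr/2,jr/2]^\ell$. To see this, confine the $j-1$ intermediate sums to cubes of side $r/2$, with centers equally spaced on the segment from the origin to the target.

Fix a small $a>0$, and take $z'=z-ab$, $\delta=ar/5$ and $j=\lfloor at\rfloor$. Follow the event in \eqref{e:tilt} by $jn_0$ increments bounded by $R$. If $a$ is small, no reflection occurs during these steps. For $|x-tz|\le\delta t$ and large $t$,
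\[
|x-Z_{k_t}-jb|\le2\delta t+|b|\le jr/2 .
\]
The term $k=k_t+jn_0$ of the sum in (b) therefore has density at least $\exp(-t[V(z')+C_1a]-o(t))$ on the cube, with $C_1$ independent of $a$. Since $V$ is continuous, it suffices to take $a$ small. \qed

\head{Proof of Theorem~\ref{t:bank}}
We have $\mu_0=\sum_kw_k\Prob\{Z_k\in\cdot\}$ with $w_k=\Prob\{\ta>k\}$, so the lemma applies. The post-change walk $S^1_t=\sum_{j=1}^tF(Y_{\ta+j})$ is independent of $(\ta,\X_{\ta})$. Each coordinate has positive drift, so $\X_{\ta+t}/t\to m$ almost surely.

\head{1. Upper bound.} Let $H=(1+\eps)\log\kappa$. Let $A$ be either $\{V\ge H\}$ or the union of the unit cubes that meet this set, and stop on entering $A$. Since $V\ge H-O(1)$ on $A$, Lemma~\ref{t:ld}(a) gives $\mu_0(A)=O(\kappa^{-1-\eps/2})$. With $T=\lceil\log^2\kappa\rceil$ we have $\MDE\le T\mu_0(A)+r_T$, and hence $\kappa\,\MDE\to0$.

Since $V(\X_{\ta+t})/t\to V(m)$, the delay divided by $H$ has limit superior at most $1/V(m)$ almost surely. The delay is also bounded by the first passage time of the first coordinate of $S^1$ above $H/c$. For a random walk with finite positive drift, passage times divided by the level are uniformly integrable \cite[Chapter~3]{Gut}. Thus $\MDD\le[1+o(1)]H/V(m)$.

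\head{2. Lower bound.} Let $\phi_\kappa$ be feedback policies with cost at most $J^*(\kappa)+1$. By Step~1 and Lemma~\ref{t:compare}, $\mu_0(\phi_\kappa)=O(\log(\kappa)/\kappa)$. Fix $\eps\in(0,1)$ and put
\[
t_\kappa=\frac{(1-\eps)\log\kappa}{V(m)+\eps}.
\]
It suffices to show that $\Prob\{\ts\le\ta+t_\kappa\}\to0$.

First, $\Prob\{\ts<\ta\}\le\mu_0(\phi_\kappa)\to0$. Next, for fixed $t$ the law of $\X_{\ta+t}$ is absolutely continuous with respect to $\mu_0$, because $\pi^1\ll\pi^0$ and every $w_k$ is positive. Hence $\E[\phi_\kappa(\X_{\ta+t})]\to0$ for each fixed $t$.

To handle large $t$, fix $\eta>0$, and take $\delta<\min_im_i$ from Lemma~\ref{t:ld}(b) with $z=m$. Choose $t_0$ so that the bound of the lemma holds for $t\ge t_0$, and so that the event
\[
G=\{|\X_{\ta+t}-tm|\le\delta t\ \text{ for all }t\ge t_0\}
\]
has probability at least $1-\eta$. On $G$ there is no reflection after time $\ta+t_0$, so $\X_{\ta+t}=\X_{\ta+t_0}+S^1_t-S^1_{t_0}$ for $t\ge t_0$.

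The mass of the singular part of the law of $S_n^1$ is submultiplicative in $n$, so it tends to zero by (A4). We can thus choose $n$, a Borel set $A'$ and $b'<\infty$ such that $\Prob\{S_n^1\in A'\}\ge1-\eta$, and the law of $S_n^1$ restricted to $A'$ has density at most $b'$. Let $G'=\{S^1_{t_0+n}-S^1_{t_0}\in A'\}$. This increment is independent of $\X_{\ta+t_0}$ and of later increments. Therefore, for $t\ge t_0+n$,
\[
\E[\phi_\kappa(\X_{\ta+t})\one_{G\cap G'}]\le b'\int_{|x-tm|\le\delta t}\phi_\kappa(x)\,dx\le b'e^{t[V(m)+\eps]}\mu_0(\phi_\kappa).
\]
The sum of the right side over $t\le t_\kappa$ is $O(\kappa^{-\eps}\log\kappa)$. It follows that $\limsup\Prob\{\ts\le\ta+t_\kappa\}\le2\eta$. As $\eta$ and $\eps$ are arbitrary, (a) is proved.

\head{3. Learning.} Step~1 applies to unions of unit cubes. So the optimal cost for the binned SIS is also asymptotic to $\log(\kappa)/V(m)$. Since $|F|$ has an exponential moment under both laws, the maximum $\bar F$ of $|F|$ over all simulated observations satisfies $\E[\bar F^\ell]=O(\log^\ell(NT))$. Hence $d_N\le\E[(1+T\bar F)^\ell]=O(\log^{3\ell}\kappa)$. Thus $N\ge\kappa Td_N$ for large $\kappa$, and (b) follows from Corollary~\ref{t:opt}.

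\head{4. Comparison of exponents.} The Donsker--Varadhan inequality gives $\theta\cdot m\le\Lambda_0(\theta)+\mathrm{KL}(\pi^1\|\pi^0)$. Hence $V(m)\le\sigma(m)\le\varrho+\mathrm{KL}(\pi^1\|\pi^0)$.

Fix $i$ and put $g_i=\nabla\Lambda_0(\upsilon_i\mathbf e_i)$. We have $\sigma(v)\ge\upsilon_iv_i$, and by \eqref{e:kkt} equality requires $v$ to be a non-negative multiple of $g_i$. In an optimal path for $m$, let $y_j$ have $i$th coordinate $m_i$. The segments up to $y_j$ have total length at least $\upsilon_im_i$, so $V(m)\ge\upsilon_im_i$. Equality forces these segments to be non-negative multiples of $g_i$, and the later ones to vanish. Then $m=(sg_i)_+$ for some $s>0$. Since all entries of $m$ are positive, $m=sg_i$. \qed

\head{Proof of Proposition~\ref{t:bad}}
Fix $\eps>0$, and let $s$ be the bin containing $t=(1+\eps)\log(\kappa)/(u_0-u_1)$. Let $\nu_0$ and $\nu_1$ be the mean numbers of pre-change and post-change visits to $s$ in one episode. In dimension one, $V(x)$ is $x$ times the positive endpoint of $\Theta$. We apply Lemma~\ref{t:ld} three times.

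Part (a), with the pair $(\Lambda_0,\varrho+\lambda)$ and $w_k=e^{-\lambda k}\Prob\{\ta>k\}$, gives $\nu_0\le e^{-u_0t+o(t)}$. On the event $\{\ta\le1\}$ all increments are post-change. Since $T/t\to\infty$, part (b) with the pair $(\Lambda_1,\lambda)$ and $w_k=e^{-\lambda k}$ gives $\nu_1\ge e^{-u_1t-o(t)}$. Thus $\nu_0/\nu_1\le\kappa^{-1-\eps+o(1)}$.

The episodes are i.i.d. For the training penalty $\kappa'=\kappa^{1+o(1)}$, the strong law and \eqref{e:inv} give, almost surely as $n\to\infty$,
\[
\limsup Q(s,1)\le\frac{\kappa'T\nu_0}{\nu_0+\nu_1},\qquad\liminf Q(s,0)\ge\frac{\nu_1}{\nu_0+\nu_1}.
\]
As $\kappa\to\infty$ the first bound tends to zero and the second to one. So for large $\kappa$, $s\in D_n$ for all large $n$. By Lemma~\ref{t:compare}, and by part (b) with the pair $(\Lambda_0,\varrho)$,
\[
\MDE(D_n)\ge\mu_0(s)\ge e^{-\upsilon t-o(t)}
\]
for such $n$. Letting $\eps\downarrow0$ completes the proof. \qed

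\end{document}
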